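# Optimal Queue Tails with Many Dispatchers and Delayed Information: An Ordered Join-Idle-Queue Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributed Join-Idle-Queue (JIQ), $m$ dispatchers route jobs to $n=rm$ servers without waiting for any message. Mitzenmacher pointed out a cost of this design. Its queue tails decay only geometrically, whereas instantly probing two servers gives doubly exponential decay. We determine how much of this cost is unavoidable.

We assume Poisson arrivals, a fixed ratio $r$, a fixed load below one, and service times whose tails are at most stretched-exponential. Suppose that information takes a fixed positive time to travel and that jobs must be routed immediately. Then the least possible expected number of jobs per server in excess of $b$ is $\exp(-(1+o(1))\,rb^2\ln b)$, as $b\to\infty$ with $b\le\ln m$. The least possible maximum load is $(1+o(1))\sqrt{2\ln n/(r\ln\ln n)}$ with high probability. The lower bounds allow unlimited communication. For exponential service and instantaneous messages, the same tail is optimal in a class of pull policies that contains Mitzenmacher's variations of JIQ.

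The bounds are attained by a deterministic variation of JIQ that sends one message per job. It is tuned to $b$, but does not know the load, the latency, or the service distribution. Our analysis applies to the finite system, uniformly in time.

## I. Introduction

Join-Idle-Queue (JIQ), introduced by Lu et al. [1], balances load in systems where many *dispatchers* feed one pool of *servers*. A server that runs out of work leaves a token with a dispatcher, which stores it in its *I-queue*. An arriving job uses a token if one is available and otherwise goes to a random server. The attraction is that a job never waits for a message. Under SQ$(d)$, by comparison, a job waits while $d$ random servers are probed and then joins the least loaded one.

Mitzenmacher [2] studied JIQ through its fluid limit, with a fixed number $r$ of servers per dispatcher, and identified a weakness. A constant fraction of the jobs meet an empty I-queue. The queue tails are therefore no better than geometric in every variation he considered, while under SQ$(d)$ they are doubly exponential [3, 4]. Is this a defect of JIQ, or the price of routing without waiting?

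We show that it is partly each. Suppose that information takes time $\delta>0$ to travel, however small the constant $\delta$ may be. Then no policy that routes immediately has a tail at level $b$ below $\exp(-rb^2\ln b-O(b^2))$. This holds even if every dispatcher knows the entire system as it was $\delta$ time units ago. For exponential service we obtain the same leading term with instantaneous messages, for pull policies in which a server contacts boundedly many dispatchers at each completion.

We match these bounds with an algorithm that we call JIQ-List. Each token belongs permanently to one dispatcher, and each I-queue is kept in a fixed order. A server then exceeds load $b$ essentially only when $b+1$ different dispatchers have each used about $rb$ tokens at once. For one dispatcher this has probability roughly $1/(rb)!$, which explains the exponent. The difficulty is that congestion keeps tokens away for longer, which could cause further congestion and make dispatchers fail together. We show that this feedback dies out at every load below one.

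Earlier results on pull-based systems mostly concern few dispatchers. With a fixed number of dispatchers and exponential service, waiting vanishes as the system grows [5]. For one dispatcher there are tradeoffs among delay, memory and messages [6], and policies with bounded queues in the large-system limit [7, 8]. Our lower bound rules out bounded queues when there is latency and $r$ is fixed. Other work on multiple dispatchers addresses stability, herding and heavy-traffic mean delay [9, 10, 11]. We know of no earlier determination of the optimal tail in our setting.

Outdated information is known to harm the two-choice rule [12]. In the balls-into-bins setting, a delay of $n$ steps raises the gap between maximum and average load to $\Theta(\ln n/\ln\ln n)$ [13]. The order $\sqrt{\ln n/\ln\ln n}$ also occurs for two-round parallel allocation [14]. There the balls wait for replies, and the lower bound relies on symmetry and non-adaptivity [15]. Ours relies on neither.

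Several of our ingredients are classical. Taking the first free item in a fixed order is the ordered hunting of teletraffic theory and storage allocation [16]. Our spare servers resemble the stash in hashing [17]. We remove short cycles by switching, following Erdős and Sachs [18], and the upper bound is in the spirit of witness-tree arguments such as [19].

Our results have limitations. They are asymptotic, and the proofs need very large $b$. We fix the load, so we do not determine how the mean delay grows as the load approaches one. Finally, the upper bound does not cover power-law service times.

## II. Preliminaries: Model and Notation

There are $m$ dispatchers and $n=rm$ servers, with $r>0$ fixed. Jobs reach the dispatchers in independent Poisson processes of rate $\Lambda=\lambda r$, where $0<\lambda<1$. Each job is sent at once to one server and stays there until it completes. Servers work first-come first-served. The system is empty, with no arrivals, before time $0$.

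Service times are independent copies of a positive variable $X$ with mean 1. For the upper bounds only, we assume that
$$\mathbf E\exp(X^\gamma)<\infty\quad\text{for some }\gamma>0. \tag{1}$$
This covers the exponential, phase-type, Weibull and bounded distributions.

The *load* $Q_s(t)$ is the number of jobs at server $s$ at time $t$. We measure the tail by
$$\sigma_k(t)=\frac1n\sum_s \mathbf E\,(Q_s(t)-k)^+ .$$
This is the sum over $j>k$ of the expected fraction of servers with at least $j$ jobs.

We consider two classes of policies. A policy has *latency $\delta$* if the destination of a job reaching dispatcher $i$ at time $u$ is a function of:

- random bits shared by all dispatchers;
- the arrival times and sizes of the jobs at every dispatcher up to time $u-\delta$;
- the arrival times and sizes of the jobs at $i$ up to time $u$.

Any protocol that routes immediately, and whose messages take time at least $\delta$, has latency $\delta$.

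The second class uses the setting of [2]. Messages are instantaneous, and service times are exponential and not known in advance. In a *pull policy* with parameter $d\ge1$, all servers and dispatchers have unlimited memory and shared random bits, but information moves in only two ways:

- A job may carry arbitrary data from its dispatcher to its server.
- At a completion, the server may read the memories of $d$ dispatchers, drawn afresh, independently and uniformly. It may then send arbitrary messages to at most $d$ dispatchers of its choice.

In a pull policy, a dispatcher acts only when a job or message reaches it, and it does not consult a clock. JIQ-Random, JIQ-SQ$(d)$, and the early threshold and last-come first-served variations of [2] are all pull policies.

We write $c$ and $C$ for positive constants that may change from line to line. They, and the constants in $O(\cdot)$, may depend on $r,\lambda,\delta,d$, the law of $X$, and an accuracy parameter $\eta$. They never depend on $n$, $b$ or $t$.

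## III. The JIQ-List Model

### A. Description of the Algorithm

The algorithm has one parameter, a large integer $b\le\ln m$. Let
$$W=\lceil \exp(\ln^2 b)\rceil,\qquad M=W^2 .$$
Divide the dispatchers into $\lfloor m/M\rfloor$ *clusters*, each of size between $M$ and $2M$. Set aside $W$ servers for each cluster as its *spares*. The other $n_0$ servers are *main* servers. Put
$$\rho=n_0/m\in[r-1/W,\,r],\qquad K=\lfloor\rho b\rfloor .$$

Dispatcher $i$ has a fixed infinite list $\ell_i(1),\ell_i(2),\dots$ of main servers. For each $y$ it owns a token of *rank* $y$, which names the server $\ell_i(y)$. It also owns one token for each spare of its cluster. Initially all of these are in its I-queue, which is always kept in the order
$$\text{ranks }1,\dots,K;\qquad\text{the $W$ spare tokens};\qquad\text{ranks }K+1,K+2,\dots$$

> **JIQ-List.** An arriving job removes the first token in the I-queue and goes to the server it names. When the job completes, the server sends the token back.

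The token takes time $\delta\ge0$ to return, and it is *out* from its removal until its return. The rank of a job at a main server is the rank of its token. JIQ-List has latency $\delta$. With $\delta=0$ and exponential service it is a pull policy with $d=1$.

Let $G_L$ be the bipartite multigraph with an edge from $i$ to $\ell_i(y)$ for each dispatcher $i$ and each $y\le L$. Let $L_*=\lfloor\exp(b^{1/3})\rfloor$. Form $G^*$ from $G_{L_*}$ by adding one vertex for each cluster, joined to the dispatchers of that cluster. We require two properties of the lists.

**(P1)** For every $y$, each main server is named by at most $\lceil y/\rho\rceil$ tokens of rank at most $y$.

**(P2)** $G^*$ has no cycle of length at most $\sqrt b$. In particular, it has no parallel edges.

**Theorem 1.** *Fix $r$, $\lambda<1$, $\delta\ge0$, a service distribution satisfying (1), and $\eta>0$. There is a $k_0$ such that, if $k_0\le b\le\ln m$, then lists with (P1) and (P2) exist, and JIQ-List satisfies the following for every server $s$ and time $t$.*

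*(a) $\mathbf E(Q_s(t)-b)^+\le\exp(-(1-\eta)\,rb^2\ln b)$.*

*(b) $\mathbf E(Q_s(t)-k)^+\le\exp(-(\tfrac12-\eta)\,rk^2\ln k)$ for $k_0\le k\le b$.*

*(c) Each moment of $Q_s(t)$ is bounded independently of $n$, $b$, $s$ and $t$.*

Part (a) matches the lower bounds of Section IV. Parts (b) and (c) show that it is not obtained by letting typical queues grow with $b$. The rest of this section proves the theorem.

### B. Construction of the Lists

**Lemma 1.** *Lists satisfying (P1) and (P2) exist for all sufficiently large $b\le\ln m$.*

*Proof.* Start with $\ell_i(y)=((y-1)m+i)\bmod n_0$, which satisfies (P1). Exchanging $\ell_i(y)$ with $\ell_{i'}(y)$ preserves (P1) and all degrees in $G^*$. These degrees are at most $\exp(O(b^{1/3}))$.

Suppose a shortest cycle has length $g\le\sqrt b$. Each dispatcher has just one cluster edge, so the cycle contains a list edge $\{i,s\}$, say of rank $y$. At most $\exp(O(b^{5/6}))<m$ vertices lie within distance $g+3$ of $i$. Choose a dispatcher $i'$ farther away, let $s'=\ell_{i'}(y)$, and exchange $s$ and $s'$ at rank $y$.

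In the old graph, the pairs $\{i,s\}$ and $\{i',s'\}$ are more than $g$ apart. So a new cycle of length at most $g$ must use both new edges, together with old paths from $i$ to $s$ and from $i'$ to $s'$. These paths avoid the removed edges, so each has length at least $g-1$. The cycle then has length at least $2g$, a contradiction.

The exchange therefore reduces the number of cycles of length $g$ and creates no shorter cycle. Repeating it gives (P2). ∎

### C. A Contraction Argument

Put $\kappa=\lambda^{-1/5}>1$, and take $b$ large enough that $\rho\ge r/\kappa$. JIQ-List never looks at service times, so we may draw each one when its service begins.

We use three standard estimates. First, a Poisson variable of mean $\mu$ is at least $a\ge\mu$ with probability at most $(e\mu/a)^a$. Second, independent copies of $X$ satisfy
$$\Pr(X_1+\dots+X_q>\kappa q)\le Ce^{-q^c},\qquad \Pr(X_1+\dots+X_q\le q/2)\le e^{-cq}. \tag{2}$$
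The first inequality follows from (1) by truncating at $q^{1/3}$ and applying Hoeffding's inequality. The second is a Chernoff bound.

Third, for any server, any $w\ge1$, and any interval of length $Z\ge1$,
$$\Pr(\text{a service longer than $w$ is in progress during the interval})\le CZe^{-w^\gamma/2}. \tag{3}$$
Indeed, the expected number of services begun in a unit interval is bounded, by comparison with a renewal process. By Wald's identity, the expected number of these that are longer than $w$ is at most $Ce^{-w^\gamma}$. A service begun at least $j$ units before the interval counts only if it is longer than $\max(w,j)$. Summing over unit intervals gives (3).

The idea of the contraction is as follows. If ranks are at most $y$, then loads are at most about $y/r$, so tokens return within time about $y/r$. In that time a dispatcher receives only about $\lambda y$ jobs. Its later ranks are therefore at most about $\lambda y$.

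To make this precise, fix a time $t$, a number $y$, and an integer $L$, with $y_0\le y\le L$ for a large constant $y_0$. Set
$$D=L^2,\qquad R=\lceil\log_\kappa L\rceil,\qquad H=[t-2D,\,t].$$
Let $X_{s,1},X_{s,2},\dots$ be the sequence from which $s$ draws the services that it begins after time $t-2D$. These sequences and the arrival processes are mutually independent.

- A main server is *bad* if its first $4D$ terms sum to at most $2D$, or if some $q\ge y/r$ consecutive terms among them sum to more than $\kappa q$.
- A dispatcher is *bad* if it receives more than $\kappa\Lambda T$ jobs in some subinterval of $H$ of length $T\ge y/r$.
- A main server is *exceptional* if, at some time in $H$, it holds a job of rank above $L$ or is performing a service longer than $\sqrt L$.

Whether a vertex is bad depends only on its own service sequence or arrival process. For a server we apply (2). For a dispatcher we apply a Chernoff bound, after rounding intervals outward to a unit grid. In both cases,
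$$\Pr(\text{a given vertex is bad})\le CD^2e^{-y^c}. \tag{4}$$
Also, by (P1), a ball of radius $2R$ in $G_L$ has at most $\exp(C\ln^2L)$ vertices.

**Lemma 2.** *Let $v$ be a dispatcher with no parallel edges in $G_L$, or let $v$ be absent. Let $s$ be a main server. Suppose that no vertex within distance $2R$ of $s$ in $G_L-v$ is bad or exceptional. Then throughout $[t-3D/2,\,t]$:*

*(i) every job at $s$ that did not come from $v$ has rank at most $y$;*

*(ii) every job at $s$ has been there for time at most $Cy$.*

*Proof.* All distances are from $s$ in $G_L-v$. Define
$$y_j=\max(y,L\kappa^{-j}),\qquad q_j=\lceil\kappa y_j/r\rceil+1,\qquad T_j=\kappa q_j+1,$$
$$t_0=t-2D+\sqrt L,\qquad t_{j+1}=t_j+2T_j+\delta .$$
We prove the following by induction on $j\le R$.

$(\mathrm I_j)$ During $[t_j,t]$, at every server within distance $2(R-j)$, each job not from $v$ has rank at most $y_j$.

We first show that $(\mathrm I_j)$ implies a second statement.

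$(\mathrm J_j)$ A job at such a server at a time $u\in[t_j+T_j,\,t]$ arrived after $u-T_j$.

At time $u-T_j$ the server holds at most $q_j$ jobs. This follows from (P1), since at most one job can be from $v$. If $(\mathrm J_j)$ failed, the server would spend all of $[u-T_j,u]$ on these jobs.

The services involved are consecutive. They began after $t-2D$, because the server is not exceptional. They are among its first $4D$ terms, because those terms sum to more than $2D$. They therefore lie within a run of $q_j\ge y/r$ such terms, whose sum is at most $\kappa q_j<T_j$. This contradiction proves $(\mathrm J_j)$.

Statement $(\mathrm I_0)$ holds because no server in the ball is exceptional. Assume $(\mathrm I_j)$ with $j<R$. Consider a dispatcher within distance $2(R-j)-1$ that issues a job of rank $k\le L$ at a time $u\in[t_j+T_j+\delta,\,t]$. Its tokens of ranks $1,\dots,k$ are then all out. The job of each token either arrived after $u-\delta$ or was at its server at time $u-\delta$. By $(\mathrm J_j)$, all $k$ jobs arrived in $[u-\delta-T_j,\,u]$. The dispatcher is not bad, so for large $y_0$,
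$$k\le\kappa\Lambda(T_j+\delta)\le\kappa^3\lambda y_j+C=\kappa^{-2}y_j+C\le y_{j+1}.$$

Now take a job, not from $v$, at a server within distance $2(R-j)-2$ at a time in $[t_{j+1},t]$. Its rank is at most $L$, so its dispatcher is within distance $2(R-j)-1$. By $(\mathrm J_j)$ it arrived after $t_j+T_j+\delta$. Hence its rank is at most $y_{j+1}$, which proves $(\mathrm I_{j+1})$.

Finally, $y_R=y$, and $t_R+T_R\le t-2D+O(L\ln L)\le t-3D/2$. Thus $(\mathrm I_R)$ and $(\mathrm J_R)$ give the lemma. ∎

### D. A First Tail Bound

Lemma 2 turns a bound on ranks at one scale into a bound at a smaller scale. Applying it repeatedly shows that exceptional servers are very rare.

**Lemma 3.** *For all large integers $y$, a given main server holds a job of rank above $y$ during a given unit interval with probability at most $e^{-y^c}$. Consequently, for large $L$,*
$$\Pr(\text{a given main server is exceptional})\le e^{-L^c}. \tag{5}$$

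*Proof.* Fix $t^*$. Let $f(y)$ be the supremum of the first probability over main servers and unit intervals ending by $t^*$. Apply Lemma 2 with $L=y^2$ and $v$ absent. By (3), (4) and a union bound over the ball, there is a constant $\alpha\in(0,1/2)$ such that
$$f(y)\le e^{C\ln^2y}\left(e^{-y^{2\alpha}}+f(y^2)\right).$$
Hence there is a constant $y_1$, independent of $t^*$, $n$ and $b$, such that for $y\ge y_1$,
$$f(y^2)\le e^{-(y^2)^\alpha}\quad\Longrightarrow\quad f(y)\le e^{-y^\alpha}.$$

A rank above $z$ requires more than $z$ arrivals at some dispatcher by time $t^*$. So for fixed $m$ and $t^*$, the Poisson bound gives $f(z)\le e^{-z^\alpha}$ for all sufficiently large $z$. Start from $z=y^{2^j}$ with $j$ large and take square roots repeatedly. This gives $f(y)\le e^{-y^\alpha}$ for every $y\ge y_1$.

Since $t^*$ was arbitrary, the first claim follows. Together with (3), it gives (5). ∎

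### E. A Joint Bound for Several Dispatchers

We now use (P2) to multiply the probabilities that different dispatchers run short of tokens.

**Lemma 4.** *Fix $\eta\in(0,1/10)$. Let $x\le b$ be sufficiently large, and put $L=\lceil\exp(\ln^3x)\rceil$ and $D=L^2$. Let $i_1,\dots,i_k$, with $k\le x^2$, be distinct dispatchers with a common neighbor $w$ in $G^*$. Let $z_1,\dots,z_k$ be integers in $[\eta rx/2,\,L]$.*

*Consider the event that, for every $j$, there is a time in $[t-D,t]$ at which the tokens of $i_j$ of ranks $1,\dots,z_j$ are all out. Its probability is at most*
$$x^{-(1-3\eta)\sum_jz_j}+e^{-x^4}.$$

*Proof.* Use the definitions of Section III-C with $y=x^\eta$. For large $x\le b$ we have $L\le L_*$ and $4R+5\le\sqrt b$. By (P2), the ball of radius $2R+2$ about $w$ in $G^*$ is a tree.

For each $j$ and each rank $a\le z_j$ with $\ell_{i_j}(a)\ne w$, let $B_{j,a}$ be the ball of radius $2R$ about $\ell_{i_j}(a)$ in $G_L-i_j$. At most one rank is omitted for each $j$. The balls lie in different branches of the tree. They are therefore disjoint, and they contain none of $i_1,\dots,i_k$.

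By (4), a given ball contains a bad vertex with probability at most
$$\exp(C\ln^6x-x^{c\eta})\le x^{-2/\eta}.$$
By (5), the probability that any of the balls contains an exceptional server is at most $\exp(C\ln^6x-L^c)\le e^{-x^4}$.

Suppose there is no such server. If $B_{j,a}$ has no bad vertex, Lemma 2 applies with $v=i_j$. Whenever the corresponding token is out during $[t-D,t]$, it was then removed within the previous $T=Cx^\eta$ time units. So if all $z_j$ tokens are out together, one of two things occurs:

- at least $\eta z_j$ of the balls $B_{j,a}$ contain a bad vertex; or
- dispatcher $i_j$ receives at least $(1-\eta)z_j-1$ jobs in some subinterval of $H$ of length $T$.

Let $E_j$ be the union of these two events. It depends only on the arrivals at $i_j$ and on the arrivals and service sequences in the balls of $i_j$. Thus $E_1,\dots,E_k$ are independent. Since $z_j\ge\eta rx/2$, for large $x$ we have
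$$\Pr(E_j)\le 2^{z_j}x^{-2z_j}+2D\,(Cx^{\eta-1})^{(1-\eta)z_j-1}\le x^{-(1-3\eta)z_j}.$$
Multiplying these bounds, and adding the probability of an exceptional server, proves the lemma. ∎

### F. The Tail of the Load

We now prove Theorem 1. It suffices to take $\eta<1/10$ and to prove (a) and (b) with $5\eta$ in place of $\eta$. Let $A_s(k)$ be the event that $s$ holds at least $k$ jobs at some time in $[t-1,t]$.

*Main servers, up to level $b$.* Let $k_0\le k\le b$, and take $x=k$ in Lemma 4. Suppose $s$ is not exceptional. During $H$ its load is at most $\lceil L/\rho\rceil$, and its services last at most $\sqrt L$. Every job present during $[t-1,t]$ therefore arrived after $t-D$.

On $A_s(k)$ there are $k$ such jobs present together, and by (P2) they come from distinct dispatchers. Write their ranks as $z_1\le\dots\le z_k$. By (P1), $z_j>\rho(j-1)$. Keep the indices $j>\eta k$. For large $k$, their ranks are each at least $\eta rk/2$ and sum to at least $(\frac12-\eta)rk^2$.

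There are at most $\lceil L/\rho\rceil^k=\exp(O(k\ln^3k))$ choices for the corresponding edges at $s$. Lemma 4 with $w=s$, together with (5), gives
$$\Pr(A_s(k))\le\exp\left(-(\tfrac12-3\eta)\,rk^2\ln k\right). \tag{6}$$

*Spares.* Let $1\le k\le b^2$, and take $x=b$. A spare never holds more than $2M$ jobs, and $2M\sqrt L<D-1$. By (3), except with probability $e^{-L^c}$, every job present during $[t-1,t]$ arrived after $t-D$.

The jobs at a spare come from distinct dispatchers of one cluster. Each was sent when its dispatcher's tokens of ranks $1,\dots,K$ were all out. Apply Lemma 4 with $w$ the cluster vertex and every $z_j=K$. This gives
$$\Pr(A_s(k))\le(2M)^k\left(b^{-(1-3\eta)Kk}+e^{-b^4}\right)+e^{-L^c}\le\exp\left(-(1-4\eta)\,rbk\ln b\right). \tag{7}$$
In particular, (6) also holds for spares.

*Main servers, above level $b$.* Again take $x=b$, and suppose $s$ is not exceptional. Since $\lceil K/\rho\rceil\le b$, the event $A_s(b+1)$ requires a job of rank above $K$. So one of the at most $\lceil L/\rho\rceil$ neighbors of $s$ in $G_L$ had all $W$ of its spare tokens out at some time in $[t-D,t]$.

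Fix such a neighbor. By (7) with $k=b^2$, and by (3), every spare of its cluster has load below $b^2$ and services of length at most $\sqrt W$ throughout $H$, except with probability
$$CWD\left(e^{-cb^3\ln b}+e^{-W^{\gamma/2}/2}\right).$$
When this holds, all $W$ tokens were removed within an interval of length $b^2\sqrt W+\delta$. By the Poisson bound, the dispatcher receives $W$ jobs in such a subinterval of $H$ with probability at most $2De^{-W}$.

Now $W$ exceeds every fixed power of $b$, while $L$, $D$ and $W$ are all $\exp(O(\ln^3b))$. Summing over the neighbors and adding (5), we find that for large $b$,
$$\Pr(A_s(b+1))\le e^{-b^3}. \tag{8}$$

*Summing the tails.* A main server with $j$ jobs holds one of rank above $\rho(j-1)$, and a spare holds at most $2M$ jobs. By Lemma 3, every server therefore satisfies
$$\Pr(Q_s(t)\ge j)\le e^{-j^c}\qquad\text{for } j>2M. \tag{9}$$
Hence
$$\mathbf E(Q_s(t)-b)^+\le2M\Pr(A_s(b+1))+\sum_{j>2M}e^{-j^c}.$$
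The last sum is at most $e^{-b^3}$, so (7) and (8) give (a). Adding the bounds (6) for levels $k+1,\dots,b$ gives (b).

For the $p$th moment, use (6) up to level $b$ and (9) above level $2M$. The levels in between contribute at most $(2M)^p\Pr(A_s(b+1))$, which is bounded in $b$. This gives (c). ∎

By (c) and Little's law, the long-run mean time in system under JIQ-List is bounded independently of $n$ and $b$.

## IV. Lower Bounds for Other Policies

Both lower bounds start from a counting argument. Each dispatcher must have somewhere to send its next $rb$ or so jobs, should they arrive before it hears anything new. Together these plans fill all $nb$ places up to level $b$. Slightly longer plans must therefore conflict.

### A. Policies with Latency

**Theorem 2.** *Fix $r$, $\lambda$, $\delta>0$, and any service distribution of mean 1. There is a $C$ such that every policy with latency $\delta$ satisfies, for all $n$, all $b\ge2$ and all $t\ge1$,*
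$$\sigma_b(t)\ge e^{-rb^2\ln b-Cb^2},\qquad \Pr\Big(\max_sQ_s(t)\le b\Big)\le\exp\left(-ne^{-rb^2\ln b-Cb^2}\right).$$

*Proof.* Put $\tau=\min(\delta,1/2)$, $\beta=\Pr(X>\tau)>0$, and $N=\lceil r(b+1)\rceil$. Condition on the random bits and on all arrivals and job sizes up to time $t-\tau$. Let $\omega_i$ record the arrival times and sizes at dispatcher $i$ during $(t-\tau,t]$. The $\omega_i$ are independent, and the decisions of $i$ in this window depend only on $\omega_i$.

Call $\omega_i$ a *burst* if it consists of exactly $N$ jobs, all longer than $\tau$. This has probability
$$p=e^{-\Lambda\tau}\frac{(\Lambda\tau\beta)^N}{N!},\qquad\text{so that}\qquad p^{b+1}=e^{-rb^2\ln b-O(b^2)} .$$
Generate $\omega_i$ in two steps. First draw $\xi_i$ from its law conditioned on a burst. Then toss an independent coin with success probability $p$. On success set $\omega_i=\xi_i$, and otherwise draw $\omega_i$ from its law conditioned on no burst.

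Condition also on all the $\xi_i$. They describe $mN$ potential jobs, each with a determined destination. At each server, group the potential jobs into disjoint *blocks* of $b+1$, leaving at most $b$ over. The number of blocks is at least
$$\frac{mN-nb}{b+1}\ge\frac n{b+1}.$$

A block *fires* if the coins of all its dispatchers succeed. This has probability at least $p^{b+1}$. All of its jobs are then at their server at time $t$. It follows that $\sum_s(Q_s(t)-b)^+$ is at least the number of blocks that fire, so $\sigma_b(t)\ge p^{b+1}/(b+1)$.

Each block shares a dispatcher with at most $(b+1)N$ blocks, counting itself. We can therefore greedily select at least $n/((b+1)^2N)$ blocks whose sets of dispatchers are disjoint. These fire independently, which gives the second bound. ∎

### B. Pull Policies with Instantaneous Messages

Without latency, a server that sees a burst may warn the dispatchers at its next completion. Even its silence may carry information. We show that all such effects can be suppressed at a cost of only $e^{-O(b^2)}$ in probability.

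**Theorem 3.** *Fix $r$, $\lambda$ and $d$, and let service be exponential. Every pull policy with parameter $d$ satisfies*
$$\sigma_b(t)\ge\exp\left(-(1+o(1))\,rb^2\ln b\right)$$
*as $b\to\infty$, uniformly over the policy, $n$, and $t\ge1$.*

*Proof.* Fix $\eta\in(0,1)$, and put
$$h=\lceil(1+\eta)b\rceil,\qquad N=\lceil(1+\eta)rh\rceil,\qquad\tau=\min\left(1,\frac{\eta^2}{40rd}\right).$$
For large $b$ we have $N\le5rb$.

Drive the system by independent Poisson *rings*. A dispatcher rings at rate $\Lambda$, and each ring is an arrival. A server rings at rate 1, and each ring is a completion if the server is busy. A server's ring carries a *mark*, which lists the $d$ random dispatchers that it may read. Condition on the shared random bits and on the history up to time $t-\tau$.

*Blocks.* Each dispatcher now has a fixed plan for where its next $N$ jobs will go if it receives no message. At each server, group these $mN$ planned jobs into disjoint blocks of $h$. There are at least $(mN-nh)/h\ge\eta n$ blocks. A block *fires* if more than $b$ of its jobs are at its server at time $t$. As before, $\sum_s(Q_s(t)-b)^+$ is at least the number of blocks that fire.

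Call a planned job *disturbed* if its dispatcher receives a message during $(t-\tau,t]$. The expected number of messages is at most $dn\tau$. So the expected number of disturbed jobs, averaged over blocks, is at most $Nd\tau/\eta\le\eta b/8$. Applying Markov's inequality twice, at least half of the blocks satisfy
$$\Pr(\text{at least $\eta b$ jobs of the block are disturbed})\le1/4. \tag{10}$$
Fix such a block, and let $I$ be its set of at most $h$ dispatchers.

*A coupling.* Let $\omega$ be the process of rings in the window. Independently, give each $i\in I$ a set of $N$ *burst arrivals*, at independent uniform times in the window. We run two copies of the system from the same state, and maintain a growing set $\Gamma$ of servers and dispatchers, initially $I$.

A ring is *tainted* if, just before it occurs, its owner or a dispatcher in its mark belongs to $\Gamma$. The first copy executes all rings of $\omega$, so it has the law of the true system. The second copy executes only the untainted rings and the burst arrivals. The set $\Gamma$ grows as follows.

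- At a tainted ring, we add its owner and everyone to whom it sends a job or message in the first copy.
- At a burst arrival, we add the server that receives the job in the second copy.

By induction over events, everyone outside $\Gamma$ has the same state in both copies, and an untainted ring sends the same jobs and messages in both. A dispatcher of $I$ that receives no message in the first copy therefore follows its plan in the second. Moreover, a server that receives a burst job makes no further completions in the second copy. So if fewer than $\eta b$ jobs of the block are disturbed in the first copy, the block fires in the second.

Tainted rings occur at rate at most $a|\Gamma|$, where $a=1+\Lambda+dr$. Each adds at most $d+1$ members to $\Gamma$. The initial set and the burst arrivals contribute at most $h(N+1)$ members. By Gronwall's inequality,
$$\mathbf E|\Gamma(t)|\le h(N+1)e^{a(d+1)\tau}=O(b^2).$$
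Combining this with (10), with probability at least $1/2$ the block fires in the second copy and $|\Gamma(t)|\le Cb^2$.

*Returning to the true system.* Let $\omega'$ be an independent copy of $\omega$. Form $\omega^*$ from the untainted rings of $\omega$, together with the rings of $\omega'$ that would be tainted and are not owned by dispatchers in $I$. The set $\Gamma$ is still the one constructed above. The tainted region is predictable. Hence, given the burst times, $\omega^*$ is a Poisson process with the original intensity at all owners outside $I$.

The system driven by $\omega^*$ and the burst arrivals thus has the law of the true system, conditioned on exactly $N$ arrivals at each dispatcher of $I$. Given the two copies, $\omega'$ contributes no ring with probability at least $e^{-a\tau|\Gamma(t)|}$. In that case this system coincides with the second copy.

Put $p=e^{-\Lambda\tau}(\Lambda\tau)^N/N!$. We have shown that the block fires in the true system with probability at least $\frac12p^he^{-Cb^2}$. At least $\eta n/2$ blocks satisfy (10), so
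$$\sigma_b(t)\ge\frac\eta4\,p^he^{-Cb^2}=\exp\left(-(1+\eta)^3rb^2\ln b-O(b^2)\right).$$
Since $\eta$ was arbitrary, the theorem follows. ∎

## V. Maximum Load and Comparison with SQ(d)

Theorems 1 and 2 determine the best possible maximum load, including its leading constant. Let
$$b_n=\sqrt{\frac{2\ln n}{r\ln\ln n}} .$$

**Corollary 4.** *Fix $r$, $\lambda<1$, $\delta>0$, $\varepsilon\in(0,1)$, and a service distribution satisfying (1). As $n\to\infty$, each of the following holds at time $t$ with probability $1-o(1)$, uniformly in $t\ge1$.*

*(a) Any given policy with latency $\delta$ has maximum load at least $(1-\varepsilon)b_n$.*

*(b) JIQ-List with $b=\lceil(1+\varepsilon)b_n\rceil$ has maximum load at most $b$.*

*Proof.* If $b\sim\theta b_n$, then $rb^2\ln b=(\theta^2+o(1))\ln n$ and $b^2=o(\ln n)$. Part (a) follows from Theorem 2 with $b=\lfloor(1-\varepsilon)b_n\rfloor$. Part (b) follows from Theorem 1(a), with $\eta$ small, and a union bound over the servers. ∎

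The comparison in [2] gives SQ$(d)$ instantaneous probes. When the replies are $\delta$ old, SQ$(d)$ has heavier tails than JIQ-List. The next result is a queueing counterpart of the lower bound for batched allocation in [13].

**Proposition 5.** *Fix $\delta>0$. Suppose that the destination of a job arriving at time $u$ depends only on $u$, the history up to $u-\delta$, and fresh random bits of that job. Then for $t\ge1$ we have $\sigma_b(t)\ge e^{-b\ln b-O(b)}$, and the maximum load at time $t$ is at least $(1-o(1))\ln n/\ln\ln n$ with probability $1-o(1)$.*

*Proof.* Take $\tau$ and $\beta$ as in Theorem 2, and condition on the history up to $t-\tau$. The numbers of jobs longer than $\tau$ that the servers receive in $(t-\tau,t]$ are independent Poisson variables. Their means average to $\mu=\lambda\tau\beta$, and all of these jobs are present at time $t$.

For a Poisson variable $Y$, the quantity $\mathbf E(Y-b)^+$ is convex in the mean. The quantity $\Pr(Y\le b)$ is log-concave in the mean, being a gamma survival function. So if $Y$ has mean $\mu$, Jensen's inequality gives
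$$\sigma_b(t)\ge\mathbf E(Y-b)^+,\qquad\Pr\Big(\max_sQ_s(t)\le b\Big)\le\Pr(Y\le b)^n .$$
Both claims follow from $\Pr(Y=b+1)=e^{-b\ln b-O(b)}$. ∎

Table I collects these results.

| Policy | $-\ln(\text{tail at } b)$ | Maximum load |
|---|---|---|
| JIQ with random fallback [2] | $O(b)$ | — |
| SQ$(d)$ with delayed replies | at most $(1+o(1))\,b\ln b$ | at least $(1-o(1))\ln n/\ln\ln n$ |
| Best policy with latency (JIQ-List) | $(1+o(1))\,rb^2\ln b$ | $(1+o(1))\,b_n$ |
| SQ$(d)$ with instantaneous replies, $d\ge2$ [3, 4, 20] | $\Theta(d^{\,b})$ | $\ln\ln n/\ln d+O(1)$ |

*Table I. The first and last rows assume exponential service, with tails taken in the large-system limit. The third row assumes (1), $\delta>0$ and $b\le\ln m$.*

## VI. Conclusion

We have found the best queue tail and maximum load available to a linear number of dispatchers that route immediately on delayed information, for Poisson arrivals and service times satisfying (1). To leading order, the exponent and the maximum load depend on the number of servers per dispatcher, but not on the load, the latency or the service distribution. The geometric tails of JIQ are avoidable, and the completion notice for each job is all the communication needed to reach the optimum.

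Several questions remain. JIQ-List attains the optimal exponent at its target level $b$, while at large levels below $b$ we prove half of the optimal exponent. We do not know the best constant attainable at all levels at once. We also do not know how its mean delay behaves as $\lambda\to1$, or what the optimum is for power-law service times. Finally, we have not run simulations, and it would be useful to learn how simpler lists perform in systems of realistic size.
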